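# Actual Causes in Continuous Models: Width-Independent Approximation through a Grothendieck Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

To establish an actual cause in the sense of Halpern and Pearl, one must find new values for the cause and a witness set of variables to hold fixed. We give a polynomial-time approximation algorithm for this search in continuous acyclic models with known equations. Each variable is a monotone function, with slopes in $[1/\rho,1]$, of a weighted sum of its parents. Causes move within symmetric intervals, and the target states that a linear outcome stays near its actual value.

If every path to the outcome has at most $h$ mediators, our randomized algorithm moves the outcome by at least a fraction $(3(2\rho-1))^{-h}$ of the optimum. This ratio does not depend on the number of variables, the in-degree or the treewidth. For $h\ge4$, we show that the best polynomial-time ratio for estimating the optimum is $(2\rho)^{\Theta(h)}$ unless $\mathrm P=\mathrm{NP}$. The main tool is a Grothendieck inequality for causal graphs. It also gives a width-independent guarantee for semidefinite estimates of the activation-pattern Lipschitz bound of deep networks.

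## 1 Introduction

An actual cause explains one outcome in one situation. Under the modified Halpern–Pearl (HP) definition (Halpern, 2015), it is a minimal set of variables whose change undoes the outcome while some other variables, the *witness*, keep their actual values. Witnesses expose influences that a compensating mechanism would hide. They also make the search exponential.

Reyd, Diaconescu and Dessalles (2026) address this search with a beam algorithm and with a decomposition that backtracks from the target. They leave three problems open: handling continuous variables, proving guarantees on the quality of the approximation, and designing the heuristic that guides the search.

We treat these problems together for a class that contains linear structural equation models and leaky-ReLU networks, with arbitrary skip connections. The quantity that we approximate is the *strength* of a set of variables, which is the largest change it can produce in the outcome under any witness. The HP causes are the minimal sets whose strength exceeds the tolerance of the target.

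We make two contributions, summarized in Table 1.

1. We construct a heuristic from a semidefinite program. Backtracking under this heuristic, while keeping a single candidate, loses a bounded factor at each level of the graph, however wide that level is.
2. We show that the losses due to depth and to nonlinearity are both unavoidable.

| Model of depth $h$ | Ratio achieved | NP-hard ratio |
|---|---|---|
| Linear | $3^h$ | $\gamma^h$, for $\gamma<\pi/2$ and $h\ge1$ |
| Slopes in $[1/\rho,1]$ | $(3(2\rho-1))^h$ | $(\rho/20)^{h-3}$, for integer $\rho\ge36$ and $h\ge4$ |
| Slopes in $[0,1]$ | none | every finite ratio, for $h\ge4$ |

*Table 1: Approximating the strength of a set of variables.*

Grothendieck's inequality, its rounding algorithm and the constraints of our relaxation are known. Our contribution is to show that the inequality extends through an arbitrary causal graph, with witnesses and nonlinear mechanisms, and to determine the order of the resulting loss. All proofs are in Appendix A.

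## 2 Background

**Example 1 (Thermostat).** A window is opened by an amount $O$. A heater responds with $H:=O+U_H$, and the room temperature is $Y:=H-O+U_Y$. Moving the window has no net effect, because the heater compensates.

### 2.1 Continuous Structural Causal Models

We consider an acyclic structural causal model with a set $V$ of $n$ real variables and a further variable $Y$, the *outcome*. Variables that are not ancestors of $Y$ are discarded. The equations are

$$X_v:=F_v\Big(\sum_p a_{vp}X_p+U_v\Big),\qquad Y:=\sum_p a_{Yp}X_p+U_Y,$$

where the sums range over parents. For $\rho\ge1$, the model is **$\rho$-conditioned** if every *link* $F_v$ satisfies

$$\frac1\rho\le\frac{F_v(s)-F_v(s')}{s-s'}\le1\qquad(s\ne s').$$

The upper bound is a normalization, since scale factors can be moved into the weights. Linear models have $\rho=1$.

We fix a context and measure all values as deviations from the actual ones. Let $x_v$ be the deviation of $X_v$, let $y$ be that of $Y$, and let $z_v=\sum_p a_{vp}x_p$. A variable is *free* if it is not intervened on. It then satisfies $x_v=\varphi_v(z_v)$, where

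$$\varphi_v(z)=sz\quad\text{for some } s\in[1/\rho,1]\text{ that depends on } z. \tag{1}$$

The **level** of $v$ is the largest number of variables strictly between $v$ and $Y$ on a directed path. We write $V_l$ for the variables of level $l$, and call the largest level $h$ the **depth**. A parent has a higher level than its child.

### 2.2 Actual Causation and Strength

Each variable has a range $r_v\ge0$. An *admissible intervention* $e$ forces some variables of $V$ to deviations with $|x_v|\le r_v$. Those forced to a nonzero deviation form $\mathrm{Ctf}(e)$. Those forced to zero are *frozen*, and form the witness. Without ranges, every variable would be a cause on its own, by freezing everything outside a shortest path to $Y$.

The target is the event $|y|\le\tau$, for a tolerance $\tau>0$. An intervention *cancels* it if $|y(e)|>\tau$. The **strength** of $C\subseteq V$ is

$$\kappa(C)=\max\{\,|y(e)| : e\text{ admissible},\ \mathrm{Ctf}(e)\subseteq C\,\}.$$

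Condition AC1 of the HP definition holds by construction. AC2 asks for a canceling intervention with $\mathrm{Ctf}(e)=C$, and AC3 asks for minimality. The **HP causes** are therefore the inclusion-minimal sets with $\kappa(C)>\tau$.

> *Illustration.* In Example 1, take $r_O=1$ and $\tau=1/2$. Moving $O$ by one unit gives $y=0$. Doing so with $H$ frozen gives $|y|=1$. Hence $\{O\}$ is a cause with witness $\{H\}$.

### 2.3 Challenges

Even in a linear model, $y$ is a polynomial of degree up to $h+1$ in the cause values and the witness indicators. General cubic forms on the cube cannot be maximized within any constant factor unless $\mathrm P=\mathrm{NP}$ (Håstad, 2001), and the algorithm of Khot and Naor (2008) for them loses a factor of order $\sqrt{n/\log n}$. A ratio independent of $n$ must therefore use the causal structure. We use the fact that each witness decision acts on a single real number.

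## 3 Related Work

### 3.1 Identifying HP Causes

Ibrahim and Pretschner (2020) use integer programming on Boolean models. Reyd et al. (2026) and Woydt et al. (2026) give complete procedures that work backward from the target, and Strobel et al. (2026) use branch and bound for neural network predictions. These complete procedures take exponential time in the worst case. Polynomial algorithms are known for restricted graphs under the original definition (Eiter and Lukasiewicz, 2006), and for checking modified HP causes in fault trees (Caltais et al., 2026). We allow arbitrary width and weights of both signs.

### 3.2 Grothendieck Inequalities

Grothendieck's inequality compares a bilinear form on signs with the same form on unit vectors. Its best constant satisfies $K_G<1.783$ (Krivine, 1979), and Alon and Naor (2006) made this bound algorithmic. Krivine (1974) extended the inequality to operators between Banach lattices. Our Lemma 2 is the finite-dimensional step behind that extension. Iterating Krivine's theorem would handle strictly layered linear networks whose variables can be negated. We must also handle freezing, skip connections, causes at any level and nonlinear links.

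### 3.3 Lipschitz Bounds for Neural Networks

Raghunathan et al. (2018) and Fazlyab et al. (2019) bound the sensitivity of a network by semidefinite programming. Our relaxation uses the sector constraint of Fazlyab et al., written in the averaged form used by Combettes and Pesquet (2020). Wang, Prakriya and Jha (2022) derived constant approximation ratios from Grothendieck inequalities for one hidden layer. We know of no earlier width-independent ratio for two or more.

## 4 Our Algorithm

### 4.1 The Relaxation and the Heuristic

Fix $C\subseteq V$. We introduce a *symbol* $u_v$ for each $v\in C$ and a symbol $w_v$ for each $v\in V$, and we put $u_v=0$ outside $C$. From the highest level down, define linear forms in these symbols by

$$z_v=\sum_p a_{vp}x_p,\qquad x_v=u_v+\frac{z_v+w_v}{2},\qquad y=\sum_p a_{Yp}x_p. \tag{2}$$

When $z_v$ is the zero form, we omit $w_v$ by setting it to zero. A symbol has the level of its variable, so $z_v$ involves only symbols of higher level than $v$. The choice $w_v=z_v$ transmits the input of $v$, and the choice $w_v=-z_v$ blocks it.

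Now assign a Euclidean vector $\vec\alpha$ to each symbol $\alpha$. For a form $f=\sum_\alpha f[\alpha]\,\alpha$, write $\vec f=\sum_\alpha f[\alpha]\,\vec\alpha$. The relaxation is

$$\mathrm{SDP}(C)=\max\big\{\,\|\vec y\| : \|\vec u_v\|\le r_v\text{ and }\|\vec w_v\|\le\|\vec z_v\|\text{ for all } v\,\big\}. \tag{3}$$

After squaring, this is a semidefinite program in the Gram matrix of the vectors. A solution defines our **heuristic**, a seminorm on forms:

$$\psi(f)=\sum_\alpha|f[\alpha]|\,\sigma_\alpha,\qquad\sigma_{u_v}=r_v,\qquad\sigma_{w_v}=\|\vec w_v\|.$$

The coefficient $f[\alpha]$ measures how sensitive the outcome is to $\alpha$, given the decisions already made downstream. The weight $\sigma_\alpha$ estimates how much signal can reach $\alpha$ from upstream.

### 4.2 Guided Backtracking

Starting from $f_0=y$, the algorithm maintains a form $f_l$ in the symbols of level at least $l$. It splits this form as

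$$f_l=b_l+\sum_{v\in V_l}f_l[w_v]\,w_v+g_l, \tag{4}$$

where $b_l$ collects the $u$-symbols of level $l$ and $g_l$ collects all symbols of higher level.

**Algorithm 1.**

1. Solve (3) and build $\psi$.
2. *Backward pass.* For $l=0,\dots,h-1$, use Grothendieck rounding (Lemma 3) to choose signs $\varepsilon_v$, $v\in V_l$, that make $\psi(f_{l+1})$ large, where
$$f_{l+1}=g_l+\sum_{v\in V_l}\varepsilon_v f_l[w_v]\,z_v.$$
3. *Cause values.* Choose the level $k$ that maximizes $\psi(b_k)$. Force each $v\in C\cap V_k$ to the deviation $r_v\,\mathrm{sign}(b_k[u_v])$. Freeze all other variables of level at least $k$.
4. *Forward pass.* Start from the linear surrogate $x_v=\frac{1+\varepsilon_v}{2}z_v$ on the levels below $k$. Replace it one level at a time by freezing each variable or leaving it free (Lemma 4).

> *Illustration.* In Example 1 with $C=\{O\}$, we have $y=(w_H-u_O)/2$ and $z_H=u_O$. The sign $\varepsilon_H=+1$ gives $\psi(f_1)=0$, and $\varepsilon_H=-1$ gives $\psi(f_1)=1$. The algorithm freezes the heater.

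### 4.3 Guarantees and Practical Use

**Theorem 1 (Grothendieck inequality for causal graphs).** *In every $\rho$-conditioned model of depth $h$, every set $C$ satisfies*

$$\kappa(C)\le\mathrm{SDP}(C)\le\big((1+K_G)(2\rho-1)\big)^h\,\kappa(C).$$

For statements about running time, the input is rational and the links are piecewise linear. Put $R=(3(2\rho-1))^h$.

**Theorem 2 (Approximation).** *Given a $\rho$-conditioned model of depth $h$ and a set $C$, the following can be found with probability at least $1-\beta$, in time polynomial in the input size and $\log(1/\beta)$:*

*(a) an admissible $e$ with $\mathrm{Ctf}(e)\subseteq C$ and $|y(e)|\ge\kappa(C)/R$;*

*(b) an admissible $e$ with $\mathrm{Ctf}(e)\subseteq C$ that moves $Y$ in a prescribed direction by at least $\kappa(C)/\big(3^h(2\rho)^{h(h+1)/2}\big)$, and by at least $\kappa(C)/3^h$ if the model is linear.*

The running time is polynomial in $h$ as well. Part (b) covers threshold targets, such as the decision of a classifier.

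Call $C$ an **$R$-approximate cause** if $\kappa(C)>\tau$ and every proper subset has strength at most $R\tau$. Cancellation is exact here, and only minimality is relaxed. For $R=1$, this is the HP definition.

**Corollary 3 (Identifying causes).** *In a $\rho$-conditioned model of depth $h$, the following hold with high probability.*

*(a) Inside any set of strength above $R\tau$, an $R$-approximate cause and a canceling intervention can be found in polynomial time.*

*(b) For any $s$, $O(n^s)$ runs of Algorithm 1 produce a list of $R$-approximate causes such that every set of size at most $s$ and strength above $R\tau$ contains a listed set. If no set of size at most $s$ has strength in $(\tau,R\tau]$, the list consists exactly of the HP causes of size at most $s$.*

The inequality also applies outside causation. Consider a network with $h\ge1$ hidden layers, weight matrices $W_1,\dots,W_h$ and output vector $a$. A standard upper bound on its $\ell_p$ Lipschitz constant, for activations with slopes in $[0,1]$, is the *activation-pattern bound*

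$$L_p=\max_{D_1,\dots,D_h}\big\|a^{\top}D_hW_h\cdots D_1W_1\big\|_q.$$

Here the $D_i$ range over diagonal $0/1$ matrices, and $1/p+1/q=1$. Let $\mathrm{SDP}_p$ be the value of (3) when $C$ is the set of inputs and the input constraint is $\big\|(\|\vec u_v\|)_v\big\|_p\le1$.

**Corollary 4 (Deep networks).** *For $p\in\{2,\infty\}$ and any widths,*

$$L_p\le\mathrm{SDP}_p\le K_G(1+K_G)^{h-1}L_p.$$

## 5 Limits of Approximation

**Theorem 5 (Lower bounds).**

*(a) Fix $h\ge1$ and $1\le\gamma<\pi/2$. In linear models of depth at most $h$, approximating $\kappa(C)$ within $\gamma^h$ is NP-hard. Under the Unique Games Conjecture, this holds for every $\gamma<K_G$. On these models, the supremum of $\mathrm{SDP}(C)/\kappa(C)$ is at least $K_G^h$.*

*(b) Fix $h\ge4$ and an integer $\rho\ge36$. In $\rho$-conditioned models of depth at most $h$, approximating the strength of a single variable within $(\rho/20)^{h-3}$ is NP-hard. If links may have slope zero, deciding whether this strength is positive is NP-hard.*

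*(c) Suppose that a single cause variable may only increase, and that only increases of $Y$ count. Approximating its largest effect within $n^{1-\eta}$ is then NP-hard for every $\eta>0$, even in linear models of depth two.*

Together with Theorem 1, parts (a) and (b) give the ratio $(2\rho)^{\Theta(h)}$ for $h\ge4$. Part (b) supplies the lower bound when $\rho\ge400$, and part (a) supplies it for smaller $\rho$.

Part (a) also shows that the precision cannot be made arbitrarily fine in polynomial time unless $\mathrm P=\mathrm{NP}$, even at depth one. Part (c) shows where continuity helps: a variable inside its domain can move in both directions, while a Boolean variable cannot.

## 6 Discussion

### 6.1 Limitations

Unlike the oracle-based algorithms of Reyd et al., ours needs the equations. Its guarantee is useful mainly for shallow, wide models. Corollary 3 does not list causes of unbounded size efficiently, and it does not find a smallest cause.

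For links with flat parts, such as ReLU, the bound $\kappa(C)\le\mathrm{SDP}(C)$ still holds and can rule out causes, but the converse bound fails. Corollary 4 concerns $L_p$, which can exceed the true Lipschitz constant. We report no experiments.

### 6.2 Future Work

For linear models, the best constant in Theorem 1 lies between $K_G^h$ and $(1+K_G)^h$. Its exact growth rate is open. We also do not know whether the quadratic exponent in Theorem 2(b) is necessary.

## 7 Conclusion

In $\rho$-conditioned models, the search for cause values and a witness can be approximated within a ratio that depends only on depth and conditioning. One semidefinite program supplies the heuristic, and two passes over the graph produce the intervention. The lower bounds show that neither parameter can be removed from the ratio unless $\mathrm P=\mathrm{NP}$.

## Appendix A: Proofs of Theorems

### A.1 Setting and Notation

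For a real matrix $B$, put

$$N(B)=\max_{\varepsilon_j,\delta_i\in\{\pm1\}}\sum_{j,i}B_{ji}\varepsilon_j\delta_i,\qquad \mathrm{val}(B)=\max_{\|p_j\|,\|q_i\|\le1}\sum_{j,i}B_{ji}\langle p_j,q_i\rangle.$$

Equivalently, $N(B)$ is the maximum of $\|Bs\|_1$ over $\|s\|_\infty\le1$. We use the following published results.

- **(G)** We have $\mathrm{val}(B)\le K_GN(B)$, and $K_G$ is the least such constant. A randomized polynomial-time algorithm finds signs of expected value at least $\mathrm{val}(B)/1.783$ (Alon and Naor, 2006). No signs exceed $\mathrm{val}(B)$, so the best of $O(\log(1/\beta))$ runs reaches $\mathrm{val}(B)/1.79$ with probability at least $1-\beta$.
- **(H1)** Approximating $N(B)$ within any constant below $\pi/2$ is NP-hard (Briët et al., 2017). Under the Unique Games Conjecture, the same holds below $K_G$ (Raghavendra and Steurer, 2009).
- **(H2)** It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $9/10$ of the clauses (Håstad, 2001).
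- **(H3)** For every $\eta>0$, approximating the independence number of an $m$-vertex graph within $m^{1-\eta}$ is NP-hard (Zuckerman, 2007).

### A.2 Soundness of the Relaxation

**Lemma 1.** *We have $\kappa(C)\le\mathrm{SDP}(C)$, even if the slopes range over $[0,1]$.*

*Proof.* Let $e$ be admissible with $\mathrm{Ctf}(e)\subseteq C$. We assign real numbers to the symbols from the highest level down.

If $v$ is forced, let $u_v$ be its deviation, which is zero outside $C$, and let $w_v=-z_v$. If $v$ is free, write $\varphi_v(z_v)=sz_v$ with $s\in[0,1]$, and let $u_v=0$ and $w_v=(2s-1)z_v$.

By induction, the forms (2) evaluate to the deviations under $e$. Also $|u_v|\le r_v$ and $|w_v|\le|z_v|$. This is a one-dimensional solution of (3) with value $|y(e)|$. ∎

### A.3 The Backward Pass

Fix any feasible solution of (3), and let $\psi$ be its heuristic. Note that $\|\vec\alpha\|\le\sigma_\alpha$ for every symbol, so $\|\vec f\|\le\psi(f)$ for every form. Write $K=K_G$.

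**Lemma 2.** *For any forms $\ell_1,\dots,\ell_m$, there are signs $\varepsilon_j$ such that*

$$\sum_j\|\vec\ell_j\|\le K\,\psi\Big(\sum_j\varepsilon_j\ell_j\Big).$$

*Proof.* Put $B_{j\alpha}=\ell_j[\alpha]\sigma_\alpha$, $p_j=\vec\ell_j/\|\vec\ell_j\|$ and $q_\alpha=\vec\alpha/\sigma_\alpha$. Use the zero vector when a denominator vanishes. Then

$$\sum_j\|\vec\ell_j\|=\sum_{j,\alpha}B_{j\alpha}\langle p_j,q_\alpha\rangle\le\mathrm{val}(B).$$

By (G), there are signs $\varepsilon,\delta$ with

$$\frac{\mathrm{val}(B)}K\le\sum_\alpha\delta_\alpha\sigma_\alpha\sum_j\varepsilon_j\ell_j[\alpha]\le\psi\Big(\sum_j\varepsilon_j\ell_j\Big).\qquad∎$$

**Lemma 3.** *The signs of the backward pass can be chosen so that*

$$\|\vec y\|\le\psi(b_0)+\sum_{l=1}^hK(1+K)^{l-1}\psi(b_l)\le(1+K)^h\max_l\psi(b_l). \tag{5}$$

*Proof.* Variables of level $h$ have no parents, so $f_h=b_h$. This settles the case $h=0$. Assume $h\ge1$.

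*Level $0$.* Apply Lemma 2 to $g_0$ together with the forms $f_0[w_v]z_v$, $v\in V_0$. After negating all signs if necessary, $g_0$ has sign $+1$, and the signed sum is $f_1$. By (4) and the constraints $\|\vec w_v\|\le\|\vec z_v\|$,

$$\|\vec y\|\le\psi(b_0)+\|\vec g_0\|+\sum_{v\in V_0}|f_0[w_v]|\,\|\vec z_v\|\le\psi(b_0)+K\psi(f_1). \tag{6}$$

*Levels $1\le l<h$.* Apply Lemma 2 to the forms $f_l[w_v]z_v$, $v\in V_l$, and call their signed sum $\mu$. Since $\sigma_{w_v}\le\|\vec z_v\|$,

$$\sum_{v\in V_l}|f_l[w_v]|\,\sigma_{w_v}\le K\psi(\mu).$$

Negate all these signs if necessary, so that $\psi(g_l+\mu)\ge\psi(g_l-\mu)$. We have $f_{l+1}=g_l+\mu$. The forms $g_l$ and $\mu$ are half the sum and half the difference of $g_l+\mu$ and $g_l-\mu$. Hence both $\psi(g_l)$ and $\psi(\mu)$ are at most $\psi(f_{l+1})$. The three parts of (4) use disjoint symbols, so

$$\psi(f_l)\le\psi(b_l)+K\psi(\mu)+\psi(g_l)\le\psi(b_l)+(1+K)\psi(f_{l+1}). \tag{7}$$

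Combining (6), (7) and $f_h=b_h$ gives the first inequality of (5). Its coefficients sum to $(1+K)^h$, which gives the second. ∎

### A.4 The Forward Pass

Fix a level $k$ and admissible deviations $d$ on $V_k$ that vanish outside $C$. Freeze all higher levels. Multipliers $t_v\in[0,1]$ on the lower levels define a *surrogate* model $x_v=t_vz_v$. Its outcome $\Phi(d,t)$ is linear in $d$.

**Lemma 4.** *From $(d,t)$, one can construct admissible interventions $e$ and $e'$, with counterfactual variables in $C$, such that*

$$|y(e)|\ge\frac{|\Phi(d,t)|}{(2\rho-1)^k},\qquad y(e')\ge\frac{|\Phi(d,t)|}{(2\rho)^{k(k+1)/2}}.$$

*Proof.* Assume $\Phi(d,t)\ne0$, as otherwise the empty intervention suffices. We decide the levels $k-1,\dots,0$ in this order. The *current value* $\theta$ is the outcome when the decided levels have their true deviations and the remaining levels follow the surrogate. It starts at $\Phi(d,t)$ and ends at the true outcome.

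When we reach $V_j$, its inputs $z_v$ are already determined. The outcome is an affine function $c+\sum_{v\in V_j}\lambda_vx_v$ of the deviations on this level, so $\theta=c+\sum_v\lambda_vt_vz_v$. Suppose $\theta>0$. The case $\theta<0$ is symmetric.

Let $S=\{v\in V_j:\lambda_vz_v>0\}$. Freezing all of $V_j$ gives the new current value $c$. Freezing only $V_j\setminus S$ gives

$$c'=c+\sum_{v\in S}\lambda_v\varphi_v(z_v).$$

By (1),

$$\theta\le c+\sum_{v\in S}\lambda_vz_v\le c+\rho(c'-c)=\rho c'-(\rho-1)c. \tag{8}$$

*Construction of $e$.* Inequality (8) gives $\max(|c|,|c'|)\ge|\theta|/(2\rho-1)$. Take the better option at each of the $k$ levels.

*Construction of $e'$.* Negate $d$ if necessary, so that $\theta>0$ at the start. Call a level *active* if it has a nonzero multiplier. Freeze each inactive level when it is reached, which leaves $\theta$ unchanged. At an active level, there are two cases.

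- If $c\ge-\theta/(2\rho)$, then (8) gives $c'\ge\theta/(2\rho)$. Leave $S$ free, freeze the rest of the level, and continue.
- If $c<-\theta/(2\rho)$, form a new surrogate. On the decided levels, give frozen variables the multiplier $0$ and free variables the multiplier $\varphi_v(z_v)/z_v$. Give all of $V_j$ the multiplier $0$, and keep the multipliers below it. This surrogate has outcome $c$ on $d$, and therefore outcome $-c>\theta/(2\rho)$ on $-d$. Restart with it and with $-d$.

A pass with $a$ active levels divides the current value by at most $(2\rho)^a$, whether it finishes or restarts. Each restart reduces the number of active levels. The total exponent is thus at most $k+(k-1)+\dots+1$. ∎

**Proof of Theorem 1.** Lemma 1 gives the first inequality. For the second, run the backward pass on an optimal solution.

Under any real assignment with $w_v=\varepsilon_vz_v$ on the levels below $h$, we have $f_l=b_l+f_{l+1}$ for $l<h$. Hence $y=b_0+\dots+b_h$.

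Choose $k$ to maximize $\psi(b_k)$. Set $u_v=r_v\,\mathrm{sign}(b_k[u_v])$ on $C\cap V_k$ and $u_v=0$ elsewhere, so that $y=\psi(b_k)$. By (2), we have $x_v=0$ above level $k$ and $x_v=u_v$ on level $k$. Below it, $x_v=t_vz_v$ with $t_v=(1+\varepsilon_v)/2$. This is a surrogate with outcome $\psi(b_k)$. Lemmas 3 and 4 now give an intervention $e$ with

$$\mathrm{SDP}(C)\le(1+K)^h\psi(b_k)\le(1+K)^h(2\rho-1)^h\,|y(e)|.$$

Since $|y(e)|\le\kappa(C)$, the theorem follows. ∎

### A.5 Running Time

**Proof of Theorem 2.** If $h=0$, then $\kappa(C)=\psi(b_0)$, which is attained directly in either direction. Assume $h\ge1$. We may also assume that $r_v>0$ on $C$ and that $y$ is a nonzero form. All coefficients in (2) have polynomial bit length.

The constraints give $\|\vec x_v\|\le r_v+\|\vec z_v\|$. By induction, all feasible Gram matrices have norm at most $2^{\mathrm{poly}}$.

Next, choose mutually orthogonal vectors with $\|\vec u_v\|^2=r_v^2/2$ and $\|\vec w_v\|^2=\|\vec z_v\|^2/2$. They are all nonzero, because $w_v$ was omitted whenever $z_v$ is the zero form. Their Gram matrix is positive definite, strictly feasible, and of polynomial bit length. It is therefore the centre of a feasible ball of radius $2^{-\mathrm{poly}}$, and its objective value is at least $2^{-\mathrm{poly}}$.

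Under these conditions, the ellipsoid method (Grötschel et al., 1988) returns in polynomial time a feasible rational Gram matrix with $\|\vec y\|\ge\mathrm{SDP}(C)/1.01$.

Choose rational weights with $\|\vec w_v\|\le\sigma_{w_v}\le1.01\|\vec w_v\|$. In each of the $h$ applications of Lemma 2, use the algorithm of (G) with failure probability $\beta/h$. The proof of Lemma 3 then holds with $K=1.81>1.01\cdot1.79$. Since $1.01\cdot2.81^h\le3^h$, the resulting surrogate has outcome at least $\kappa(C)/3^h$.

Lemma 4 gives (a), and gives (b) for the upward direction. For the downward direction, negate the weights into $Y$. In a linear model, it suffices to negate the cause deviations found in (a) when their effect has the wrong sign.

Lemma 4 makes at most $h+1$ passes. Each multiplier is $0$, $1$, or a ratio of two numbers that arise under an intervention with deviations in $\{0,\pm r_v\}$. All numbers therefore keep polynomial bit length. ∎

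### A.6 Consequences

**Proof of Corollary 3.** Call a run of Algorithm 1 *positive* if it returns $|y(e)|>\tau$. By a union bound, we may assume that all runs meet Theorem 2(a). A positive run on $C$ then implies $\kappa(C)>\tau$, and any other run implies $\kappa(C)\le R\tau$.

(a) The run on the initial set is positive. Consider its variables in turn, and delete a variable whenever the run on the current set without it is positive. The final set comes with a canceling intervention. Each of its proper subsets lies in a set whose run was not positive. Since $\kappa$ is monotone, that subset has strength at most $R\tau$.

(b) Run the algorithm on every set of size at most $s$, and list the minimal sets with a positive run. These are $R$-approximate causes. Every set of size at most $s$ and strength above $R\tau$ has a positive run, so it contains a listed set. Under the gap assumption, a run is positive exactly when $\kappa(C)>\tau$. ∎

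**Proof of Corollary 4.** For the first inequality, take optimal matrices $D_i$ and an input of $\ell_p$ norm one that attains $L_p$. Set $w_v=z_v$ where the diagonal entry is $1$, and $w_v=-z_v$ elsewhere.

For the second, take an optimal solution and put $r_v=\|\vec u_v\|$, so that $\|r\|_p\le1$. Every input that is an ancestor of the output has level $h$, so only $b_h$ can be nonzero in (5). Its coefficients are the entries of $a^{\top}D_hW_h\cdots D_1W_1$, where the diagonal entries are $(1+\varepsilon_v)/2$. Hölder's inequality gives $\psi(b_h)\le L_p$, and the first inequality of (5) concludes. ∎

### A.7 Lower Bounds

In these constructions, all actual values are zero and all ranges equal one.

**Proof of Theorem 5(a).** Let $B$ be an $m\times m$ matrix and write $N=N(B)$. Let $C$ consist of $m$ sources, whose deviations form a vector $s^0$. For $1\le l\le h$ and $1\le i,j\le m$, introduce two variables with the same equation,

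$$M^{l,+}_{ji}:=(Bs^{l-1})_j,\qquad M^{l,-}_{ji}:=(Bs^{l-1})_j.$$

Here $s^l_i$ abbreviates $\sum_j(M^{l,+}_{ji}-M^{l,-}_{ji})$ and is not itself a variable. Put $Y:=s^h_1$. The depth is at most $h$.

By freezing, each difference $M^{l,+}_{ji}-M^{l,-}_{ji}$ can independently be made $0$ or $\pm(Bs^{l-1})_j$, and it takes no other value. Hence

$$\|s^l\|_\infty\le\|Bs^{l-1}\|_1\le N\|s^{l-1}\|_\infty.$$

Conversely, let $\delta$ be a sign vector with $\|B\delta\|_1=N$. Take $s^0=\delta$, and make each difference equal to $\delta_i|(Bs^{l-1})_j|$. Then $s^l=N^l\delta$. Therefore $\kappa(C)=N^h$, and (H1) gives both hardness claims.

For the gap, choose unit vectors $q_i$ with $\sum_j\|\sum_iB_{ji}q_i\|=\mathrm{val}(B)$, and assign them to the sources. For $v=M^{l,\pm}_{ji}$, set $\vec w_v=\pm\|\vec z_v\|q_i$. By induction, $\vec s^{\,l}_i=\mathrm{val}(B)^lq_i$. Thus $\mathrm{SDP}(C)/\kappa(C)\ge(\mathrm{val}(B)/N)^h$, whose supremum over $B$ is $K_G^h$. ∎

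**Proof of Theorem 5(b).** We use two odd, continuous, piecewise linear links. The link $F$ has slope $1$ on $[-1,1]$ and slope $1/\rho$ outside. The link $G$ has slope $1/\rho$ on $[-1,1]$ and slope $1$ outside.

Given a 3-CNF formula with $m$ clauses, take a source $X$ and let $C=\{X\}$. Represent the positive and negative literals of propositional variable $i$ by

$$P_i:=X,\qquad Q_i:=X-P_i.$$

For clause $j$, let $A_j$ be $F$ applied to the sum of its literal variables. With $t=h-3$, put

$$Z_1:=G\Big(\frac{20}{19m}\sum_jA_j\Big),\qquad Z_{k+1}:=G(20Z_k)\quad(1\le k<t),\qquad Y:=Z_t.$$

The depth is at most $h$.

Suppose the formula is satisfiable. Set $X=1$, and freeze $P_i$ for each variable that is false in a satisfying assignment. Then every $A_j\ge1$. Since $G(20/19)\ge1/19$, induction gives $Z_k\ge1/19$ for all $k$. Thus $\kappa(C)\ge1/19$.

Suppose instead that at most $9/10$ of the clauses can be satisfied. Consider any admissible intervention with counterfactual variables in $C$. Both $P_i$ and $Q_i$ lie in $\{0,X\}$, and at most one of them is nonzero. Declare variable $i$ true exactly when $P_i\ne0$. Then $A_j\ne0$ only if clause $j$ is satisfied, and always $|A_j|\le1+2/\rho\le19/18$. Hence

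$$\Big|\frac1m\sum_jA_j\Big|\le\frac9{10}\cdot\frac{19}{18}=\frac{19}{20}.$$

It follows that $|Z_1|\le1/\rho$, and inductively that $|Z_{k+1}|\le(20/\rho)|Z_k|$. Thus $\kappa(C)\le(20/\rho)^t/20$.

The two cases differ by a factor greater than $(\rho/20)^t$, so (H2) applies. If the slopes $1/\rho$ are replaced by zero, the first case is unchanged and the second gives $\kappa(C)=0$. ∎

**Proof of Theorem 5(c).** Given a graph on $m$ vertices, take a source $X\in[0,1]$ and put

$$A_i:=X,\qquad B_j:=A_j-m\sum_{i\sim j}A_i,\qquad Y:=\sum_jB_j.$$

Let $I$ and $J$ index the free variables among the $A_i$ and the $B_j$. Then

$$y=X\,\Big(|I\cap J|-m\,\big|\{(i,j)\in I\times J:i\sim j\}\big|\Big).$$

If $y>0$, no edge joins $I$ to $J$, so $I\cap J$ is independent and $y\le|I\cap J|$. Conversely, taking $X=1$ and $I=J$ independent gives $y=|I|$. The largest increase of $Y$ is therefore the independence number. Since $n=2m+1$, (H3) concludes. ∎
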